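# Learning Functions with Small Ball Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the support of a distribution on $\mathbb R^n$, $n\ge3$, can be covered by $k$ Euclidean balls or halfspaces, and that a target concept is constant on the whole of each one. We show that the concept can be learned in time $\mathrm{poly}(n,k,1/\epsilon)$. The balls may overlap and may have any centers and radii. No margin is assumed. A halfspace is the case $k=2$.

This follows from a guarantee for every probabilistic concept $f:\mathbb R^n\to[0,1]$ and every distribution. The infima and suprema of $f$ on $k$ balls bracket $f$ between two functions. Let $\mathrm{gap}_k$ be the least mean width of such a bracket. For each fixed $\eta>0$, we reach mean squared error $(1+\eta)\,\mathrm{gap}_k+\epsilon$ in polynomial time. It suffices for each ball to control $f$ locally, inside a window enlarged by the factor $1+\eta$. For Lipschitz $f$, data in the unit ball and no windows, the sample complexity is independent of $n$. Under a subexponential LWE assumption, the factor $1+\eta$ cannot be replaced by a constant below $1$, and balls cannot be replaced by cubes or ellipsoids.

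## 1 Introduction

Call a ball *monochromatic* if the target concept is constant on it. Nearest-neighbor rules succeed when a few small monochromatic balls, far from the decision boundary, cover the data. Linear programming succeeds when two infinitely large ones do. It is natural to ask what happens for $k$ balls of arbitrary sizes. About $nk/\epsilon$ examples suffice, but the obvious algorithm, which finds the balls one at a time, is unavailable. A procedure for finding heavy monochromatic balls would also learn DNF formulas.

We study this question for the probabilistic concepts of Kearns and Schapire [15]. Examples $(x,y)\in\mathbb R^n\times[0,1]$ come from an unknown distribution $\mathcal D$, and the goal is to approximate $f(x)=\mathrm E[y|x]$.

Our starting point is Kalai's work [14] on *nested halfspace functions* (NHFs), the functions whose sublevel sets are all halfspaces. He learned Lipschitz NHFs on the unit ball by real-valued boosting. He asked whether the Lipschitz condition can be dropped, and what else such boosting can learn. His halfspaces are nested on the entire ball, including where there is no data. We show that this kind of consistency away from the data is enough by itself. The function need not be continuous, and its level sets need not be halfspaces.

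### 1.1 Ball covers and the gap

A *ball* is a set $\{Q\ge0\}$ or $\{Q>0\}$, where $Q(x)=a\|x\|^2+b\cdot x+c$. This includes round balls, their complements, and halfspaces. Throughout, $n\ge3$ and $\eta\in(0,1]$ is fixed.

We allow a ball to be used only locally. A *window* $W$ is either $\mathbb R^n$ or a closed round ball of positive radius. Let $W^+$ be the concentric ball with $1+\eta$ times the radius, with $(\mathbb R^n)^+=\mathbb R^n$. A ball $B$ and a window $W$ define a *patch* $P=B\cap W$, whose *enlargement* is $P^+=B\cap W^+$. The ball $B$ is not enlarged, so points of $P$ may be arbitrarily close to the boundary of $P^+$.

Patches $P_1,\dots,P_k$ give a bracket $f_-\le f\le f_+$, where
$$f_-(x)=\max_{i:\,x\in P_i}\ \inf_{P_i^+}f,\qquad f_+(x)=\min_{i:\,x\in P_i}\ \sup_{P_i^+}f.$$
At uncovered points, $f_-=0$ and $f_+=1$. Define
$$\mathrm{gap}_k=\inf_{P_1,\dots,P_k}\mathrm E_{\mathcal D}[f_+(x)-f_-(x)].$$
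Let $\mathrm{gap}_k^\circ\ge\mathrm{gap}_k$ be the same quantity when every window is $\mathbb R^n$. For binary $f$, it is the least mass left uncovered by $k$ monochromatic balls.

**Result 1** *For every fixed $\eta$, every $f$ and every $\mathcal D$, a hypothesis with $\mathrm E[(h-f)^2]\le(1+\eta)\,\mathrm{gap}_k+\epsilon$ can be found using $\mathrm{poly}(n,k,1/\epsilon)$ time and data.*

*Remark 1.* Off the support of $\mathcal D$, the function $f$ may be extended in whichever way makes the gap smallest. The algorithm knows neither the extension nor the patches, and it does not find them.

*Remark 2.* The polynomial has degree $O(\eta^{-6})$, with a very large constant. The result concerns polynomial-time learnability, and the algorithm is not practical.

One halfspace can be learned without a margin under random classification noise [5] and under Massart noise [6, 7]. Corollary 1 extends the Massart guarantee to covers by $k$ balls.

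A union of $k$ balls is a union of $k$ halfspaces in $\mathbb R^{n+1}$, so general algorithms also apply to the noiseless binary problem. They take time $2^{\sqrt n(\log n)^{O(k)}}$ [1]. With margin $\rho$, they take time $\mathrm{poly}(n,k^{O(1/\rho)})$ [11] or $2^{O(\sqrt{n\log(1/\rho)\log k})}\mathrm{poly}(k,1/\rho)$ [19]. Work on the class cover problem [17] centers the balls at data points, which can require exponentially many balls for one halfspace. Ashur and Har-Peled [4] allow arbitrary centers, in a query model and in time exponential in the dimension. We know of no earlier bound that is polynomial in both $n$ and $k$ without a margin.

### 1.2 Lipschitz functions, and limits

Kalai's sample bound does not depend on the dimension. The same holds here.

**Result 2** *If $f$ is $L$-Lipschitz on $\mathbb R^n$ and the data lie in the unit ball, then squared error $(1+\eta)\,\mathrm{gap}^\circ_k+\epsilon$ can be reached in polynomial time from $\mathrm{poly}(k,L,1/\epsilon)$ examples.*

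With unlimited time, least squares over the midpoints of all brackets reaches error $\frac14\mathrm{gap}_k+\epsilon$. For efficient algorithms, the threshold is $1$.

**Result 3** *Assume that $(\log n)$-juntas are not PAC learnable in polynomial time, which follows from subexponential LWE [21]. Then Result 1 fails for every leading constant below $1$. It also fails if windows are not enlarged, if infima and suprema are taken only over the support, or if balls are replaced by cubes or ellipsoids.*

## 2 Preliminaries

| Target and distribution | Bound |
|---|---|
| Binary $f$; support covered by $k$ monochromatic balls | $\mathrm{gap}^\circ_k=0$ |
| $L$-Lipschitz $f$; support covered by $k$ balls of radius $r$ | $\mathrm{gap}^\circ_k\le2Lr$ |
| Any monotone function of $w\cdot x$, or of the distance to a point | $\mathrm{gap}^\circ_{2N}\le1/N$ |
| Any NHF on the unit ball, after a change of variables | $\mathrm{gap}^\circ_{2N}\le1/N$ |
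| An NHF on each of $W_1^+,\dots,W_k^+$, where the $W_i$ cover the support | $\mathrm{gap}_{2Nk}\le1/N$ |

The last three rows use the sets $\{f\le j/N\}$ and $\{f>(j-1)/N\}$ for $1\le j\le N$. In the fourth row, write $x=2v/(1+\|v\|^2)$ with $v=x/(1+\sqrt{1-\|x\|^2})$. The halfspace $w\cdot x\le t$ becomes the ball $2w\cdot v\le t(1+\|v\|^2)$. Thus NHFs without the Lipschitz condition are a special case of Result 1. The map $v\mapsto x$ is $2$-Lipschitz, so Kalai's theorem is a special case of Result 2.

Running times count operations on real numbers, including square roots and Gaussian draws. For a finite multiset $S$, we write $\mathrm E_S$ for the average over $S$. Let $\mathrm{clip}(t)=\max(-1,\min(1,t))$.

### 2.1 Charts and Forster transforms

The *chart* with center $c\in\mathbb R^n$ and scale $s>0$ is the inverse stereographic projection
$$u(x)=\frac{\big(2s(x-c),\ \|x-c\|^2-s^2\big)}{\|x-c\|^2+s^2}.$$
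It maps $\mathbb R^n$ onto the unit sphere of $\mathbb R^{n+1}$ minus its north pole, and
$$\|u(x)-u(x')\|^2=\frac{4s^2\|x-x'\|^2}{(\|x-c\|^2+s^2)(\|x'-c\|^2+s^2)}.\tag{1}$$
For $Q$ as above, $Q(x)/(\|x-c\|^2+s^2)$ is an affine function of $u(x)$. We call this function on $\mathbb R^{n+1}$ the *lift* of $Q$. Its value at the north pole is the leading coefficient of $Q$.

We use Forster's transform [9] in the following form.

**Theorem 1 (Diakonikolas, Tzamos and Kane [8]).** *Given a finite multiset $Z\subset\mathbb R^d\setminus\{0\}$, a randomized algorithm finds with high probability, in $\mathrm{poly}(|Z|,d)$ operations, a subspace $V\ne\{0\}$ and a linear bijection $A:V\to\mathbb R^{\dim V}$ such that, for all $w$,*
$$\sum_{z\in Z\cap V}\frac{(w\cdot Az)^2}{\|Az\|^2}\ge\frac{|Z|}{2d}\|w\|^2 .$$

This is Theorem 1.5 of [8] with accuracy $1/2$. When that algorithm returns a proper subspace containing more than its proportional share of the points, we repeat inside the subspace.

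### 2.2 Real boosting

A subset of $\mathbb R^n$ is *$M$-simple* if it is computed by a Boolean circuit of size at most $M$ whose inputs are polynomial inequalities of degree at most $4$.

**Definition 1 (Test generator).** *Let $\mathcal G$ be a family of pairs $(S,\phi)$, where $S\subset\mathbb R^n$ is a finite multiset and $\phi$ maps its points to $[-1,1]$. An $(M,\gamma)$-generator for $\mathcal G$ is a randomized polynomial-time algorithm that sees only $S$ and lists $M$-simple sets. For each $(S,\phi)\in\mathcal G$, with probability at least $1/3$, some listed set $C$ must have $|\mathrm E_S[\phi1_C]|\ge\gamma$.*

**Lemma 1.** *Given an $(M,\gamma)$-generator for $\mathcal G$, one can compute $h:\mathbb R^n\to[0,1]$ in polynomial time from a sample $S$ of size $\mathrm{poly}(n,M,1/\gamma,1/\epsilon,\log(1/\delta))$ such that, with probability $1-\delta$:*

*(a) All but an $\epsilon$ fraction of $S$ lies in level sets $S_t=\{x\in S:h(x)=t\}$ for which $|\mathrm E_{S_t}[f-t]|\le\epsilon$ and $(S_t,f-t)\notin\mathcal G$.*

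*(b) The sample means of $|h-f|$, $(h-f)^2$ and $|1_{h>1/2}-f|$ are within $\epsilon$ of their expectations.*

This is real-valued boosting by branching programs [16, 13], in the form used for multicalibration [12, 10]. The proof is in the appendix.

## 3 Learning Functions with a Small Gap

**Theorem 2.** *Fix $\eta\in(0,1]$. There is an algorithm using $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$ time and examples that, for every $n\ge3$ and every $\mathcal D$, outputs with probability $1-\delta$ a hypothesis satisfying*
$$\mathrm E[(h-f)^2]\le(1+\eta)\,\mathrm{gap}_k+\epsilon,\qquad \mathrm E|h-f|\le2(1+\eta)\,\mathrm{gap}_k+\epsilon .$$

The weak learner succeeds as soon as patches of the correct sign cover slightly more than half of the residual.

**Definition 2.** *The pair $(S,\phi)$ is $(k,\epsilon)$-covered if there are at most $k$ patches, each declared positive or negative, such that:*

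1. *the enlargements of any two patches of opposite sign are disjoint in $\mathbb R^n$;*
2. *$\phi\ge\epsilon$ on $S\cap P^+$ for positive $P$, and $\phi\le-\epsilon$ on $S\cap P^+$ for negative $P$;*
3. *$\mathrm E_S|\phi|\ge\epsilon$, and points in the patches contribute at least a $\frac12+\frac\eta4$ fraction of $\mathrm E_S|\phi|$.*

**Lemma 2.** *The $(k,\epsilon)$-covered pairs have an $(M,\gamma)$-generator with $M,1/\gamma\le\mathrm{poly}(n,k,1/\epsilon)$.*

We prove this lemma in Sections 3.1–3.4. First we derive the theorem.

*Proof (of Theorem 2).* Apply Lemma 1 to this generator. Fix $k$ patches with $\mathrm E[f_+-f_-]\le\mathrm{gap}_k+\epsilon$. Take a level set $S_t$ as in Lemma 1(a), and let $\phi=f-t$.

Declare $P$ positive if $\inf_{P^+}f\ge t+\epsilon$ and negative if $\sup_{P^+}f\le t-\epsilon$. Discard the other patches. Conditions 1 and 2 hold, so condition 3 fails. At a point in none of the remaining patches we have $f_-\le t+\epsilon$ and $f_+\ge t-\epsilon$, hence $|\phi|\le f_+-f_-+\epsilon$. Whichever part of condition 3 fails, the bound $(\frac12-\frac\eta4)^{-1}\le2(1+\eta)$ gives
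$$\mathrm E_{S_t}|\phi|\le2(1+\eta)\big(\mathrm E_{S_t}[f_+-f_-]+\epsilon\big).$$
Since $\phi\in[-t,1-t]$, we have $\phi^2\le(1-t)\max(\phi,0)+t\max(-\phi,0)$. Therefore
$$\mathrm E_{S_t}[\phi^2]\le\tfrac12\big(\mathrm E_{S_t}|\phi|+|\mathrm E_{S_t}\phi|\big)\le(1+\eta)\,\mathrm E_{S_t}[f_+-f_-]+3\epsilon .$$
Average over the level sets. Then apply Lemma 1(b), and Hoeffding's inequality for $f_+-f_-$. Both bounds follow with $O(\epsilon)$ in place of $\epsilon$, and we rescale $\epsilon$ and $\delta$. □

**Corollary 1.** *Let $F:\mathbb R^n\to\{0,1\}$ be constant on the enlargement of each of $k$ patches that cover the support. Suppose each label $F(x)$ is flipped with a probability that may depend on $x$ and is at most $\rho<1/2$. Then misclassification error $\rho+\epsilon$ can be reached in time $\mathrm{poly}(n,k,1/\epsilon)$.*

*Proof.* For $t\in[\rho+\epsilon,1-\rho-\epsilon]$, the pair $(S_t,f-t)$ is $(k,\epsilon)$-covered. So every level set in Lemma 1(a) has $\min(t,1-t)<\rho+\epsilon$. On such a set, the mean of $|1_{h>1/2}-f|$ is at most $\rho+2\epsilon$. Apply Lemma 1(b) and rescale $\epsilon$. □

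The idea behind Lemma 2 is as follows. We split the data at random until, within a cell, most patches have almost the same centroid on the sphere. Two halfspaces that come close to this centroid without meeting near it are nearly parallel, with an angle bounded in terms of their distance. The closest pair of opposite signs then gives one affine function that separates all the patches on average. The separation may be arbitrarily small, and Forster transforms recover it.

We use the constants
$$H=\frac{600}\eta,\quad\Lambda=9H,\quad\theta=\frac\eta{24H},\quad\beta=\frac\eta{80\Lambda},\quad\kappa=\frac{\theta^2}{4\pi}.$$
Put $d=n+2$, $\epsilon'=\beta\epsilon$ and $\xi=\epsilon'^4/(4096d^2)$. Let $T$ be the least even integer with $(4k+2)e^{-\kappa\beta T}\le\epsilon'\xi$, and let $\tau=\epsilon'2^{-T-1}$. Then $2^T$ is polynomial in $n,k,1/\epsilon$.

Write $\lambda$ for the uniform distribution on $S$. A point is *heavy* if its $\lambda$-mass exceeds $\tau$. A cell $R\subseteq\mathbb R^n$ is *large* if $\lambda(R)\ge2\tau$, and *small* otherwise.

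> 1. List $\{x\}$ for every heavy point $x$. The root cell is the complement of the heavy points.
> 2. Grow a tree of depth $T$. A small cell is its own only child. For a large cell $R$, take the chart $u$ that Lemma 3 gives for $S\cap R$, draw a fresh standard Gaussian $g\in\mathbb R^{n+1}$, and split $R$ according to whether $g\cdot u(x)\ge0$.
> 3. For every large cell $R$ of depth less than $T$, run Lemma 8 on $S\cap R$ with $z(x)=(1,u(x))$. List the resulting sets, intersected with $R$.

**Fig. 1.** The test generator. It does not read the labels.

### 3.1 Equalizing centroids

Centering points on a sphere and cutting along a random great circle is the separator construction of Miller, Teng, Thurston and Vavasis [18]. Recentering between random cuts also appears in data-dependent hashing [2]. We need a dimension-free statement about centroids.

**Lemma 3.** *If no point makes up more than half of a finite multiset, then one can find in polynomial time a chart in which its centroid $\mu$ satisfies $\|\mu\|\le1-\frac1{40}$.*

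*Proof.* Among closed balls centered at one of the points and containing more than half of them, take a smallest one. Use its center $c$ and its radius $s>0$.

By minimality, every point is at distance at least $s$ from at least half of the points. So two independent points satisfy $\|x-c\|\le s$ and $r=\|x-x'\|\ge s$ with probability at least $1/4$. In that case $\|x'-c\|\le2r$, and (1) is at least $4s^2r^2/(2s^2\cdot5r^2)=2/5$. Hence
$$1-\|\mu\|^2=\tfrac12\mathrm E\|u(x)-u(x')\|^2\ge\tfrac1{20}.\qquad\square$$

Let $R$ be a large cell, and let $\mu$ be the centroid of $\lambda|_R$ in its chart. Let $\alpha$ be a measure on $S$ with $\alpha(R)>0$. We call $\alpha$ *centered* in $R$ if the centroid of $\alpha|_R$ in that chart is within $\theta$ of $\mu$, and *off-center* otherwise. If $R$ is small or $\alpha(R)=0$, neither term applies.

**Lemma 4.** *Let $\alpha\le\lambda$ be a fixed measure. The expected $\alpha$-mass of the leaves having at least $\beta T$ proper ancestors in which $\alpha$ is off-center is at most $e^{-\kappa\beta T}$.*

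*Proof.* Suppose a split of $R$ sends fractions $a$ and $b$ of $\alpha(R)$ and $\lambda(R)$ to the side $g\cdot u\ge0$. Summing $\sqrt{\alpha(\cdot)\lambda(\cdot)}$ over the children gives $\sqrt{\alpha(R)\lambda(R)}$ times
$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-\tfrac12(a-b)^2.$$
For a unit vector $u$, we have $\mathrm E[g1_{g\cdot u\ge0}]=u/\sqrt{2\pi}$. So $\sqrt{2\pi}\,\mathrm E[(a-b)g]$ is the difference of the two centroids. If $\alpha$ is off-center, Cauchy–Schwarz in the direction of this difference gives $\mathrm E(a-b)^2\ge\theta^2/(2\pi)$. The displayed factor then has expectation at most $e^{-\kappa}$.

Let $N(R)$ count the proper ancestors of $R$ in which $\alpha$ is off-center. We have shown that the sum of $e^{\kappa N(R)}\sqrt{\alpha(R)\lambda(R)}$ over the cells of one depth is a supermartingale. It starts at most at $1$. Since $\alpha\le\lambda$, we get $\mathrm E\sum_{\text{leaves}}e^{\kappa N(R)}\alpha(R)\le1$, which proves the lemma. □

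### 3.2 One affine function for each cell

Fix a $(k,\epsilon)$-covered pair with patches $P_i=B_i\cap W_i$. Replace each ball $\{Q>0\}$ by a smaller ball $\{Q\ge t\}$ containing the same points of $S$. Replace each window $\mathbb R^n$ by a round ball containing $S$. Definition 2 still holds, so we may assume that $B_i=\{Q_i\ge0\}$ and that $W_i$ is bounded.

Assign each point of $S$ the index of the first patch containing it, or the index $0$ if there is none. Let $\nu=|\phi|\lambda$, and let $\nu_i$ be its restriction to the points of index $i$.

In this subsection $R$ is a large cell with chart $u$ and centroid $\mu$. The centroid of $\nu_i|_R$ is $\mu_i$. Let $K$ be the closed ball of radius $\eta/200$ around $\mu$; it lies in the interior of the unit ball. If $W_i$ has center $o$ and radius $r$, let $w_i$ be the lift of $(1+\eta)^2r^2-\|x-o\|^2$. Thus $x\in W_i^+$ exactly when $w_i(u(x))\ge0$.

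**Lemma 5.** *If $i\ge1$ and $\nu_i$ is centered in $R$, then $w_i>0$ on $K$. In particular, no measure supported outside $W_i^+$ is centered in $R$.*

*Proof.* Let $v$ be the lift of $(1+\eta)^2r^2+\|x-o\|^2$. On the sphere we have $|w_i|\le v$. Comparing antipodal points gives $\|\nabla w_i\|\le v(0)$ and $\|\nabla v\|\le v(0)$, where $v(0)>0$. On $u(W_i)$,
$$w_i\ge\frac{(1+\eta)^2-1}{(1+\eta)^2+1}\,v\ge\frac\eta2v .$$
Since $\|\mu_i\|\le1-\frac1{80}$, averaging gives $w_i(\mu_i)\ge\frac\eta2v(\mu_i)\ge\frac\eta{160}v(0)$. Every point of $K$ is within $\frac\eta{200}+\theta<\frac\eta{160}$ of $\mu_i$, so $w_i>0$ on $K$.

A measure supported outside $W_i^+$ has $w_i<0$ at its centroid, which therefore lies outside $K$. □

The next lemma is the only place where we use disjointness away from the data.

**Lemma 6.** *Let $P_i,P_j$ have opposite signs, with $\nu_i,\nu_j$ centered in $R$. Then the lifts $p_i,p_j$ of $Q_i,Q_j$ are nonconstant. Scale them to have unit gradients, and put $\sigma_{ij}=-(p_i+p_j)$. Then*
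$$\sigma_{ij}(\mu)>0\qquad\text{and}\qquad\|\nabla\sigma_{ij}\|\le H\sigma_{ij}(\mu).$$

*Proof.* We claim that no point of $K$ has both $p_i\ge0$ and $p_j\ge0$. By Lemma 5, such a point would lie in the polyhedron $\{p_i,p_j,w_i,w_j\ge0\}$. This polyhedron has four constraints in dimension $n+1\ge4$, so it contains a ray from that point. The ray meets the sphere, and not at the north pole, where $w_i=-1$. This gives a point of $P_i^+\cap P_j^+$, contrary to condition 1.

Now $\mu_i,\mu_j\in K$, with $p_i(\mu_i)\ge0$ and $p_j(\mu_j)\ge0$. By the claim, $p_i(\mu_j)<0$ and $p_j(\mu_i)<0$, so both lifts are nonconstant.

After scaling, suppose that $p_i(v)+p_j(v)\ge0$ at a point $v$ within $1/H=\eta/600$ of $\mu$. Say $p_i(v)\ge p_j(v)$. We have $p_j(v)\ge-\|v-\mu_j\|\ge-\eta/300$. Move from $v$ along $\nabla p_j$ by the distance $\max(0,-p_j(v))$. We reach a point of $K$ where both functions are nonnegative, a contradiction.

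So $\sigma_{ij}>0$ on the ball of radius $1/H$ around $\mu$, which gives both inequalities. □

**Lemma 7.** *Let $I\subseteq\{0,\dots,k\}$ consist of indices whose measures $\nu_i$ are centered in $R$. Let $X\subseteq S$ contain every point of $S\cap R$ that lies outside $W_i^+$ for some $i\in I\setminus\{0\}$. Then there is an affine function $\ell$ of $u(x)$ with two properties.*

*(a) On $(S\cap R)\setminus X$, we have $\phi\,\mathrm{sign}(\ell)\ge\epsilon$ wherever $|\ell|>1$.*

*(b) It satisfies*
$$\Lambda\,\mathrm E_S[1_R\,\phi\,\mathrm{clip}(\ell)]\ge\sum_{i\ge1}\nu_i(R)-\nu_0(R)-\frac\eta8\nu(R)-2\Lambda\Big(\sum_{i\notin I}\nu_i(R)+\lambda(X\cap R)\Big).$$

*Proof.* If $I$ does not contain patches of both signs, one of the constants $\ell=\pm1/\Lambda$ works.

Otherwise, choose a positive and a negative patch in $I$ so as to minimize $\sigma_{ij}(\mu)$. Call their scaled lifts $p$ and $q$, respectively, and put
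$$\sigma=-(p+q),\qquad\Delta=\sigma(\mu)>0,\qquad\ell=\frac{p-q}{\Lambda\Delta}.$$
By Lemma 6, $|\sigma|\le3H\Delta$ on the unit ball.

A point of $(S\cap R)\setminus X$ lies in both enlarged windows. By condition 2, at such a point
$$p\ge0\ \Rightarrow\ \phi\ge\epsilon,\qquad q\ge0\ \Rightarrow\ \phi\le-\epsilon.\tag{2}$$
If $\ell>1$, then $2p=(p-q)-\sigma>0$. Likewise, $\ell<-1$ implies $q>0$. This proves (a).

For $i\in I\setminus\{0\}$, let $j$ be the chosen patch of the opposite sign, and define
$$\sigma_i'=\frac{\Delta}{\sigma_{ij}(\mu)}\,\sigma_{ij}.$$
The coefficient lies in $(0,1]$ by minimality. Moreover, $\sigma_i'(\mu)=\Delta$ and $\|\nabla\sigma_i'\|\le H\Delta$. Put $\sigma_0'=0$. We claim that every point of $(S\cap R)\setminus X$ with index $i\in I$ and $\phi\ne0$ satisfies
$$\mathrm{sign}(\phi)\,(p-q)\ge2\sigma_i'-\sigma.\tag{3}$$

By symmetry, suppose $\phi>0$. Then $-q>0$ by (2). If $i\ge1$, then $P_i$ is positive and $p_i\ge0$, so $-q\ge\sigma_{ij}$ as well. In either case $-q\ge\sigma_i'$. Since $p-q=-2q-\sigma$, this proves (3).

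The right side of (3) has absolute value at most $9H\Delta=\Lambda\Delta$. So the inequality survives clipping:
$$\Lambda\,\mathrm{sign}(\phi)\,\mathrm{clip}(\ell)\ge(2\sigma_i'-\sigma)/\Delta .$$
At points of $X$, this can fail by at most $2\Lambda$.

The right side is affine, so its mean under $\nu_i|_R$ is its value at $\mu_i$. That value is at least $1-3H\theta=1-\eta/8$ for $i\ge1$, and at least $-1-\eta/8$ for $i=0$. Each index $i\notin I$ contributes at least $-\Lambda\nu_i(R)$ to the left side of (b). Summing over all indices proves (b). □

### 3.3 Removing the scale

The coefficients of $\ell$ may be arbitrarily large. The usual application of Forster transforms [7] needs $\ell$ to have the correct sign at every point. Here, in the region $|\ell|\le1$, it is correct only on average, and reweighting can destroy an average. We handle this by peeling off the points of largest weight.

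**Lemma 8.** *Let $\epsilon'\in(0,1]$ and $\xi=\epsilon'^4/(4096d^2)$. Given a finite multiset $S$ and vectors $z(x)\in\mathbb R^d\setminus\{0\}$, one can list sets in time $\mathrm{poly}(|S|,d,1/\epsilon')$, each given by a formula of size $O(d/\epsilon')$ in quadratic inequalities in $z$, such that the following holds with high probability.*

*Let $\phi:S\to[-1,1]$, and let $\ell$ be linear in $z$ with $\mathrm E_S[\phi\,\mathrm{clip}(\ell)]\ge\epsilon'$. Suppose that, apart from a $\xi$ fraction of exceptional points, $\phi\,\mathrm{sign}(\ell)\ge\epsilon'$ wherever $|\ell|>1$. Then some listed set $C$ has $|\mathrm E_S[\phi1_C]|\ge\xi/d$.*

*Proof.* Start with $Z=S$, and repeat the following while $|Z|\ge\epsilon'|S|/4$. Apply Theorem 1 to the vectors of $Z$, obtaining $V$ and $A$. Let $r>0$ be the least number for which
$$J=\{x\in Z:z\in V,\ \|Az\|\le r\}$$
has at least $|Z|/(4d)$ elements. Put $J'=\{x\in Z:z\in V,\ \|Az\|\ge r\}$. Record the vector-valued functions
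$$1_J\,Az/r\qquad\text{and}\qquad1_{J'}\,Az/\|Az\|,$$
both of norm at most $1$. Then remove $J$ from $Z$. There are at most $16d/\epsilon'$ rounds. The defining inequalities extend these sets and functions beyond $S$.

Put $\chi=\epsilon'^2/(16d)$, so that $\xi=\chi^2/16$. The points that are never removed have mass below $\epsilon'/4$. Hence some round has $\mathrm E_S[1_J\phi\,\mathrm{clip}(\ell)]\ge3\chi/4$. In that round, write $\ell=w\cdot Az$ on $V$, and put $\Gamma=r\|w\|>0$.

**Case 1:** $\Gamma\le4/\chi$. Nonexceptional points have $\phi\ell\ge\phi\,\mathrm{clip}(\ell)$, and $|\ell|\le\Gamma$ on $J$. Therefore $\mathrm E_S[1_J\phi\ell]\ge3\chi/4-\xi\Gamma\ge\chi/2$. Dividing by $\Gamma$ gives
$$\big\|\mathrm E_S[\phi1_JAz/r]\big\|\ge\chi^2/8=2\xi .$$

**Case 2:** $\Gamma>4/\chi$. On $J'$, put $e=\ell/(\|w\|\|Az\|)\in[-1,1]$. Fewer than $|Z|/(4d)$ points of $Z$ have $z\in V$ and lie outside $J'$. So Theorem 1 gives $\mathrm E_S[1_{J'}e^2]\ge\epsilon'/(16d)$.

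Nonexceptional points have $\phi\ell\ge\epsilon'|\ell|-2$, and hence $\phi e\ge\epsilon'e^2-2/\Gamma$ on $J'$. Exceptional points have $\phi e\ge\epsilon'e^2-2$. Thus
$$\big\|\mathrm E_S[\phi1_{J'}Az/\|Az\|]\big\|\ge\mathrm E_S[1_{J'}\phi e]\ge\chi-\chi/2-2\xi\ge2\xi .$$

In both cases, some coordinate $\psi$ of a recorded function has $|\mathrm E_S[\phi\psi]|\ge2\xi/d$. Since $\psi=\int_0^1(1_{\psi\ge t}-1_{-\psi\ge t})\,dt$, one of the sets $\{\pm\psi\ge t\}$ has the required correlation. We list these sets for all coordinates $\psi$ and all positive values $t$ that $|\psi|$ takes on $S$. □

### 3.4 Proof of Lemma 2

The algorithm of Figure 1 runs in polynomial time. A quadratic inequality in $(1,u(x))$ is a quartic inequality in $x$. So the listed sets are $M$-simple with $M=O(1/\tau+T+d/\epsilon')$. We show that one may take $\gamma=\tau\xi/d$.

Put $a=\mathrm E_S|\phi|$, so that $\epsilon'\le\beta a$. There are at most $1/\tau$ heavy points. If their total $\nu$-mass exceeds $\epsilon'$, then a listed singleton has correlation at least $\epsilon'\tau\ge\gamma$. Assume from now on that it does not.

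Let $\omega_i$ be the restriction of $\lambda$ to the complement of $W_i^+$. The *branch* of a nonheavy point consists of the $T$ internal cells containing it. Define two sets of nonheavy points:

- $X$ contains $x$ if, for some $i$, we have $x\notin W_i^+$ and $\omega_i$ is off-center in at least $\beta T$ cells of the branch of $x$.
- $Y$ contains $x$ if, for the index $i$ of $x$, the measure $\nu_i$ is off-center in at least $\beta T$ cells of the branch of $x$.

By Lemma 4 and Markov's inequality, with probability at least $1/2$,
$$\lambda(X)+\nu(Y)\le(4k+2)e^{-\kappa\beta T}\le\epsilon'\xi.\tag{4}$$
Fix such a tree.

Consider a cell $R$ of depth $j\in[T/2,T-1]$. Let $I_R$ contain the indices $i$ for which $\nu_i$ is centered in $R$ and off-center in fewer than $\beta T$ proper ancestors of $R$.

If $i\in I_R\setminus\{0\}$, then $\nu_i$ is centered in at least $T/2-\beta T\ge\beta T$ ancestors. Suppose that some $x\in S\cap R$ lies outside $W_i^+$. Then $\omega_i$ has positive mass in those ancestors, and by Lemma 5 it is off-center in all of them. So $x\in X$.

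Hence Lemma 7 applies to every large $R$, with $I_R$ and $X$, and gives a function $\ell_R$. For small $R$ we have $I_R=\emptyset$, and the inequality of Lemma 7(b) holds with $\ell_R=0$.

Next we choose the depth. Suppose a point $x\in R$ with $\phi(x)\ne0$ has index $i\notin I_R$. Then $R$ is small, or $x\in Y$, or $\nu_i$ is off-center in $R$. The small cells of one depth have total mass at most $2^{T+1}\tau=\epsilon'$. For $x\notin Y$, the third event occurs at fewer than $\beta T$ of our $T/2$ depths. So at some depth,
$$\sum_R\sum_{i\notin I_R}\nu_i(R)+\lambda(X)\le\epsilon'+\nu(Y)+2\beta a+\lambda(X)\le4\beta a .$$

Sum Lemma 7(b) over the cells of this depth. By condition 3, the covered $\nu$-mass exceeds the uncovered $\nu$-mass by at least $\eta a/2$. Omitting the heavy points costs at most $\beta a$. Therefore
$$\sum_R\mathrm E_S[1_R\phi\,\mathrm{clip}(\ell_R)]\ge\frac a\Lambda\Big(\frac\eta2-\beta-\frac\eta8-8\Lambda\beta\Big)\ge\frac{\eta a}{4\Lambda}\ge20\epsilon'.$$
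There are at most $2^T$ cells. Using (4), one of them satisfies
$$\mathrm E_S[1_R\phi\,\mathrm{clip}(\ell_R)]-\epsilon'\lambda(R)-\lambda(X\cap R)/\xi\ge\epsilon'2^{-T}=2\tau .$$
The first term is at most $\lambda(R)$. It follows that
$$\lambda(R)\ge2\tau,\qquad\lambda(X\cap R)\le\xi\lambda(R),\qquad\mathrm E_{S\cap R}[\phi\,\mathrm{clip}(\ell_R)]\ge\epsilon'.$$

So $R$ is large, and by Lemma 7(a) the hypotheses of Lemma 8 hold on $S\cap R$. Step 3 therefore lists a set with correlation at least $\lambda(R)\xi/d\ge\gamma$. Allowing for failures of the algorithm in Theorem 1, the success probability is at least $1/3$. □

## 4 Learning Lipschitz Functions in Any Dimension

We reduce the dimension by a random projection, as Arriaga and Vempala [3] do for robust concepts. The projection must also keep disjoint balls disjoint, so we perform it on the sphere.

**Theorem 3.** *Fix $\eta\in(0,1]$. Suppose that $f$ is $L$-Lipschitz on $\mathbb R^n$ and that $\|x\|\le1$ almost surely. Then the bounds of Theorem 2, with $\mathrm{gap}^\circ_k$ in place of $\mathrm{gap}_k$, can be reached in polynomial time from $m=\mathrm{poly}(k,L,1/\epsilon,\log(1/\delta))$ examples.*

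*Proof.* Let $\rho=\min(1,\epsilon/L)$. Fix $k$ nonempty balls that attain $\mathrm{gap}_k^\circ$ up to $\epsilon$. The closed $\rho$-neighborhood $B^\rho$ of a ball $B$ is again a ball. Taking infima and suprema over $B^\rho$ instead of $B$ widens the bracket by at most $2\epsilon$.

Let $u$ be the chart with $c=0$ and $s=1$. If $B^\rho\ne\mathbb R^n$, then the closure of $u(B^\rho)$ is a cap, with some center $e_B$ and angular radius $a_B$. By (1), if $\|x\|\le1$ and $\|x-x'\|\ge\rho$, then $\|u(x)-u(x')\|^2\ge2\rho^2/5$. Hence every sample point $x\in B$ has $\angle(u(x),e_B)\le a_B-\rho/2$. Also, if $B^\rho$ and $C^\rho$ are disjoint, then $\angle(e_B,e_C)\ge a_B+a_C$.

Let $G$ be a standard Gaussian matrix with $n'+1=O(\rho^{-4}\log((m+k)/\delta))$ rows, where $n'\ge3$. Put $\Pi(v)=Gv/\|Gv\|$. By the Johnson–Lindenstrauss lemma, with probability $1-\delta$, the map $\Pi$ preserves all inner products among the lifted sample points and the centers $e_B$ up to $(\rho/15)^2$. It then preserves their angles up to $\rho/5$.

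Let $B'$ be the cap with center $\Pi(e_B)$ and angular radius $a_B-\rho/4$. If $B^\rho=\mathbb R^n$, let $B'$ be the whole sphere. For sample points,
$$x\in B\ \Rightarrow\ \Pi(u(x))\in B'\ \Rightarrow\ x\in B^\rho .$$
Moreover, $B^\rho\cap C^\rho=\emptyset$ implies $B'\cap C'=\emptyset$.

Project stereographically to $\mathbb R^{n'}$, where the caps become balls. Almost surely, distinct sample points remain distinct and avoid the pole. Run the generator on the projected points. In the proof of Theorem 2, give $B'$ the sign determined by the range of $f$ on $B^\rho$. The properties above give conditions 1 and 2 and the bound at uncovered points, so that proof goes through.

The sample bound in Lemma 1 uses only the number of subsets cut out by simple sets. It therefore holds with $n'$ in place of $n$. Since $n'$ is logarithmic in $m$, a sample of the stated size suffices. □

## 5 Limits of Ball Covers

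A *$(\log n)$-junta* is a Boolean function on $\{0,1\}^n$ that depends on at most $\log_2n$ coordinates. Vardi [21] proves that these are not PAC learnable in polynomial time, even improperly, under the following assumption. For some fixed rational $b\in(1/2,1)$, decisional LWE in dimension $N$, with modulus $N^2$, Gaussian noise of width $\Theta(\sqrt N)$ and $\Theta(N\log N)$ samples, has no $2^{O(N^b)}$-time distinguisher. The reductions below use only examples from $\{0,1\}^n$, so they apply in the usual bit model.

**Theorem 4.** *Suppose that a polynomial-time algorithm achieves the squared-error bound of Theorem 2 after any one of the following changes:*

*(a) the factor $1+\eta$ is replaced by a constant $c\in[0,1)$;*

*(b) windows are not enlarged;*

*(c) infima and suprema are taken only over the support of $\mathcal D$;*

*(d) balls are replaced by axis-parallel cubes, or by ellipsoids.*

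*Then $(\log n)$-juntas are PAC learnable in polynomial time.*

*Proof.* Let $F$ be a junta with relevant coordinates $J$. It is constant on each of the at most $n$ subcubes $C_a=\{x\in\{0,1\}^n:x_J=a\}$. Take $k=n$. In cases (b)–(d), we show that some extension of $F$ to $\mathbb R^n$ has gap zero.

For (c), use the halfspaces $B_a=\{\sum_{i\in J}(2a_i-1)(2x_i-1)\ge|J|\}$. Each meets $\{0,1\}^n$ exactly in $C_a$.

For (b) and (d), it suffices to place the subcubes in pairwise disjoint sets of the allowed type. For (b), choose $w$ so that $w\cdot x$ takes a different integer value $t_a$ on each $C_a$. Intersect $\{w\cdot x\le t_a\}$ with a large round window that contains $C_a$ and lies in $\{w\cdot x>t_a-1/2\}$.

For cubes, take the product of $[-1,0]$ where $a_i=0$, of $[1,2]$ where $a_i=1$, and of $[0,1]$ where $i\notin J$. For ellipsoids, take
$$9\sum_{i\in J}(x_i-a_i)^2+\frac1n\sum_{i\notin J}x_i^2\le1 .$$

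For (a), we build a weak learner. Put $t=(1-c)/2$. If $\Pr[F=1]$ differs from $1/2$ by at least $t/16$, a constant hypothesis suffices. Otherwise, resample the two classes so that $\Pr[F=1]=t$.

Let $f=0$ on the halfspaces $B_a$ of the negative subcubes, and $f=1$ elsewhere. Then $\mathrm{gap}_k\le t$. With $\epsilon=t^2/2$, the algorithm returns $h$ such that
$$ct+t^2/2\ge\mathrm E[(h-f)^2]\ge t(1-t)-2\,\mathrm{cov}(h,f).$$
Hence $\mathrm{cov}(h,f)\ge t^2/4$, and so $\mathrm E[h|F=1]-\mathrm E[h|F=0]\ge t/4$. Some threshold of $h$ then has advantage at least $t/8-t/16$ on the original distribution. A nearly optimal threshold can be found from fresh examples, and boosting [20] completes the proof. □

## 6 Conclusions and future work

The number of Euclidean balls needed to bracket a function bounds the time needed to learn it, under every distribution. This puts halfspaces, NHFs, and Lipschitz functions on sets of small covering number under one guarantee. The geometric reason is Lemma 6: if two regions stay disjoint away from the data, their distance controls their angle. Under the assumption of Section 5, no such guarantee holds when disjointness is required only on the data.

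Two questions remain. Our sample complexity is a large polynomial, whereas about $nk$ examples suffice statistically at constant accuracy. It would be interesting to know whether an efficient algorithm can approach that bound. Also, covers by $\ell_2$ balls are easy and covers by $\ell_\infty$ balls are hard under LWE. We do not know which norms admit a theorem like Theorem 2.

## A Additional Proofs

*Proof (of Lemma 1).* Decrease $\gamma$ so that $\gamma\le\epsilon$ and $1/\gamma$ is an integer. The hypothesis takes values in $\{0,\gamma,\dots,1\}$ and starts as $h=0$.

In each round, run the generator on every nonempty $S_t$ and add $\mathbb R^n$ to its list. Repeat each run logarithmically many times and concatenate the lists. Then, with probability $1-\delta/2$, the generator succeeds on every pair $(S_t,f-t)\in\mathcal G$ that arises.

Consider all updates $h\pm\gamma1_{C\cap\{h=t\}}$, with $C$ listed for $S_t$, that keep the values in $[0,1]$. If one lowers $\mathrm E_S[(y-h)^2]$ by at least $\epsilon\gamma^3/4$, adopt it. Otherwise stop. There are at most $4/(\epsilon\gamma^3)$ updates.

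The hypothesis is a branching program of polynomial size. So every set $C\cap\{h=t\}$ that can arise is $M'$-simple, where $M'=\mathrm{poly}(M,1/\gamma,1/\epsilon)$ does not depend on the sample size $m$. The $M'$-simple sets cut out at most $(mM')^{O(M'n^4)}$ subsets of $m$ points.

By the Vapnik–Chervonenkis inequality, a sample of the stated size has the following property with probability $1-\delta/2$. For every $M'$-simple set $C$ and every
$$\psi\in\{y-f\}\cup\{|f-t|,\ (f-t)^2:\ t=0,\gamma,\dots,1\},$$
the sample mean of $\psi1_C$ is within $\zeta=\epsilon\gamma^2/8$ of its expectation. Summing over the at most $2/\gamma$ level sets gives (b).

For (a), the level sets of sample mass below $\epsilon\gamma/2$ have total mass at most $\epsilon$. Consider a final level set $S_t$ of mass $p\ge\epsilon\gamma/2$. Suppose that a listed set $C$ has $|\mathrm E_{S_t}[(f-t)1_C]|\ge\gamma$.

The update with the sign of this correlation stays in $[0,1]$, because $f$ does. Since $y-f$ has conditional mean zero, this update lowers the sample loss by at least
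$$2\gamma(\gamma p-\zeta)-\gamma^2p\ge\epsilon\gamma^3/4 .$$
This contradicts termination, so there is no such $C$. Taking $C=\mathbb R^n$ gives $|\mathrm E_{S_t}[f-t]|\le\epsilon$, and the generator's guarantee gives $(S_t,f-t)\notin\mathcal G$. □
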